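# The XOR Mechanism for Binary Matrices: Exact Privacy Loss and a Corrected Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The XOR mechanism of Ji et al. (PVLDB 2021) releases an $N\times P$ binary query answer after flipping its entries with correlated, matrix-valued Bernoulli noise. Its published privacy guarantee is a condition on the eigenvalues of the noise parameters. We show that this condition can understate the privacy loss by a factor of $\sqrt P$, so it is not valid in general. It can also overstate the loss by a factor of order $N\sqrt P$. We replace it with an exact formula for the loss and with an eigenvalue condition that is valid for all parameters and every sensitivity $s$. For positive semidefinite parameters, this is the best possible eigenvalue condition when neighboring answers differ within one row, and it is within a factor of 4 of the best possible otherwise.

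We then optimize over all matrix-valued Bernoulli noises that are $\epsilon$-differentially private for every query of sensitivity $s$. With $n=N\cdot P$, independent flipping uniquely minimizes the expected error if $\epsilon/s\le\ln(n/(50s))$. For $s\ge2$, it is not optimal if $\epsilon/s>\ln(4n/s)$. Finally, semidefinite programming approximates the loss of given parameters within a factor of 2.31 when a record can change one row arbitrarily. For general $s$, approximation within any constant factor is NP-hard.

## 1 INTRODUCTION

Adjacency matrices, voting records and encoded genomes are all binary matrices that carry personal information. Differential privacy [6] limits what their release can reveal about one record. To keep the released matrix binary, Ji et al. [12] introduced the XOR mechanism, which adds a random binary matrix to the answer modulo 2. The noise has a parameter matrix $\Theta$ for dependence within a row, and parameter matrices $\Lambda_{ij}$ for dependence between rows.

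The main theorem of that paper [12, Theorem 1] asserts $\epsilon$-differential privacy for queries of sensitivity $s$ whenever

$$s\Big(\|\boldsymbol\lambda(\Theta)\|_2+\sum_{i<j}\|\boldsymbol\lambda(\Lambda_{ij})\|_2\Big)\le\epsilon, \tag{1}$$

where $\boldsymbol\lambda(\cdot)$ is the vector of eigenvalues. The parameters are then chosen by a heuristic subject to (1).

This leaves two questions. The first is which parameters are actually private. It turns out that (1) is neither sufficient nor necessary. The second is which private parameters are the most accurate. Here the usual symmetrization argument is unavailable, because a mixture of matrix-valued Bernoulli distributions need not belong to that family.

Our contributions are the following.

- **Privacy.** We give a necessary and sufficient condition for any given query (Proposition 1) and a valid eigenvalue condition (Theorem 1). Under a sign assumption that covers the design space of [12], the eigenvalue condition is exactly tight for single-row queries and tight within a factor of 4 for general queries.
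- **Utility.** We solve the parameter design problem exactly when privacy is required for all queries of sensitivity $s$ and $e^{\epsilon/s}\le n/(50s)$. For $s\ge2$, this range is tight up to the constant 50 (Theorem 2).
- **Certification.** We approximate the privacy loss within a factor of $\sinh(\pi/2)$ in polynomial time when one row may change arbitrarily. For general sensitivity, we prove NP-hardness within every constant factor (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the privacy and utility guarantees, Section 5 treats certification, and Section 6 concludes. The appendices contain the full proofs.

## 2 RELATED WORK

Three lines of work are close to ours.

**The XOR Mechanism.** The mechanism of [12] uses a distribution due to Lovison [17]. Jiang et al. [13] restate (1) and use it to calibrate a faster variant for genomic data. We know of no earlier correction or tight form of (1). Our results concern the original mechanism, and we make no claim about that variant.

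**Optimality of Randomized Response.** Independent flipping is Warner's randomized response [19]. Its optimality is well understood when neighboring inputs differ in one coordinate [11, 14]. When all bits can change at once, correlated flipping can do much better, as Bun, Nelson and Stemmer show [3]. Under Bayesian differential privacy, Chakrabarti et al. [4] report computational evidence that Markov chain noise does not improve on independent noise. Theorem 2 differs in allowing sensitivity above one and all pairwise interactions.

**Computing Privacy Loss.** Gaboardi, Nissim and Purser [9] show that the privacy parameters of general randomized circuits are hard to approximate. Our hardness result concerns one mechanism whose likelihood ratios are explicit. The reduction uses Khot's smooth label cover [15], following its use for norm problems in [2, 10]. For the related sparse PCA problem, hardness within every constant was obtained under the small-set expansion hypothesis [5]. Our approximation algorithm applies the symmetric Grothendieck inequality of Friedland and Lim [8].

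## 3 PRELIMINARIES

We identify an $N\times P$ binary matrix with a vector $b\in\{0,1\}^n$, where $n=N\cdot P$, and write $b_i\in\{0,1\}^P$ for its $i$th row. The all-ones vector is $\mathbf 1$ and the indicator of a set $S$ is $\mathbf 1_S$. The vector $x_S$ is obtained from $x$ by setting the entries outside $S$ to zero.

### 3.1 Differential Privacy

**Definition 1** ([6]). *A mechanism $\mathbb M$ is $\epsilon$-differentially private if $\Pr[\mathbb M(D)\in\Omega]\le e^\epsilon\Pr[\mathbb M(D')\in\Omega]$ for all neighboring datasets $D,D'$ and all events $\Omega$.*

**Definition 2.** *For a query $f$ with values in $\{0,1\}^n$, let $\mathcal S_f$ be the family of supports of $f(D)\oplus f(D')$ over neighboring $D,D'$. The sensitivity of $f$ is the largest size of a set in $\mathcal S_f$. The query is single-row if each set in $\mathcal S_f$ lies within some row.*

For example, releasing a table with one row per record is a single-row query when neighbors differ by replacing a record. Throughout, $1\le s\le n$, and $s\le P$ for single-row queries.

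### 3.2 Background on the Noise

Let $\Theta$ and $\Lambda_{ij}=\Lambda_{ji}$, for $i\ne j$, be real symmetric $P\times P$ matrices. Let $\Pi$ be the $n\times n$ matrix with diagonal blocks $\Theta$ and off-diagonal blocks $\Lambda_{ij}$.

**Definition 3** ([12, 17]). *Matrix-valued Bernoulli noise $\mathcal B$ satisfies $\Pr[\mathcal B=b]\propto e^{H(b)}$, where*

$$H(b)=b^T\Pi b=\sum_i b_i^T\Theta b_i+2\sum_{i<j}b_i^T\Lambda_{ij}b_j .$$

*The XOR mechanism outputs $f(D)\oplus\mathcal B$.*

**Definition 4.** *The privacy loss $L_s(\Pi)$ is the least $\epsilon$ for which the mechanism is $\epsilon$-differentially private for every query of sensitivity at most $s$. The spectral loss $W_s(\Pi)$ is the maximum of $L_s$ over all choices of eigenvectors for each parameter matrix, with its eigenvalues fixed. Restricting to single-row queries defines $L_s^{\rm row}$ and $W_s^{\rm row}$.*

Thus $W_s\le\epsilon$ is the weakest valid privacy condition that depends only on $s$ and the eigenvalues.

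## 4 GUARANTEES OF THE XOR MECHANISM

We first determine the privacy loss and then minimize the error subject to it.

### 4.1 Privacy Guarantee

The starting point is an elementary identity.

**Proposition 1.** *The XOR mechanism is $\epsilon$-differentially private for $f$ if and only if $\ell(S)\le\epsilon$ for all $S\in\mathcal S_f$, where*

$$\ell(S)=\max_{x\in\{0,\pm1\}^n,\ \operatorname{supp}x=S}\Big(\mathbf 1^T\Pi x+\sum_{v\notin S}|(\Pi x)_v|\Big). \tag{2}$$

*Moreover, $\ell(S)$ is the maximum of $H(b)-H(b')$ over pairs that differ exactly on $S$, and $L_s=\max_{|S|\le s}\ell(S)$.*

*Proof.* Suppose $f(D)$ and $f(D')$ differ exactly on $S$. The log-likelihood ratio at an output $o$ is $H(b)-H(b')$, where $b=o\oplus f(D)$ and $b'=o\oplus f(D')$. As $o$ varies, $(b,b')$ runs over all pairs differing exactly on $S$.

For such a pair, $b-b'=x$ and $b+b'=\mathbf 1+y$, where $x$ and $y$ are arbitrary sign vectors supported on $S$ and its complement. Hence $H(b)-H(b')=x^T\Pi(\mathbf 1+y)$, and maximizing over $y$ gives (2). Every $S$ with $|S|\le s$ occurs for some query of sensitivity at most $s$. □

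For a symmetric matrix $A$, define the *center* and *radius* of its spectrum by

$$c(A)=\tfrac12\big(\lambda_{\max}(A)+\lambda_{\min}(A)\big),\qquad r(A)=\tfrac12\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big).$$

For $k\in\{0,\dots,P\}$, put

$$g_i(k)=k|c(\Theta)|+\sqrt{k(4P-3k)}\,r(\Theta)+2\sum_{j\ne i}\Big(k|c(\Lambda_{ij})|+\sqrt{kP}\,r(\Lambda_{ij})\Big),$$

and define

$$G_s=\max_{k_1+\dots+k_N\le s}\ \sum_i g_i(k_i),\qquad G_s^{\rm row}=\max_i\ \max_{k\le s}\ g_i(k).$$

Each $g_i$ is concave, so $G_s$ can be computed greedily.

**Theorem 1.** *Let $\Theta$ and $\Lambda_{ij}$ be any parameter matrices.*

*(a) The XOR mechanism is $\epsilon$-differentially private for all queries of sensitivity at most $s$ if $G_s\le\epsilon$. For single-row queries, $G_s^{\rm row}\le\epsilon$ suffices.*

*(b) Suppose the centers of the parameter matrices are all nonnegative or all nonpositive, as holds for positive semidefinite parameters. Then*

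$$W_s^{\rm row}=G_s^{\rm row}\qquad\text{and}\qquad \tfrac14G_s\le W_s\le G_s .$$

*(c) If all $\Lambda_{ij}=0$ and $s\le N$, then $W_s=G_s=s\big(|c(\Theta)|+\sqrt{4P-3}\,r(\Theta)\big)$.*

*Proof.* The full argument is in Appendix A. A change within one row tests each parameter matrix through a single bilinear form, so only its two extreme eigenvalues matter. For tightness, we flip nested sets of entries in the all-ones matrix and align the eigenvectors with these changes. □

Since $g_i(k)\le kg_i(1)$, part (a) gives a condition of the same shape as (1):

$$s\Big(|c(\Theta)|+\sqrt{4P-3}\,r(\Theta)+2\max_i\sum_{j\ne i}\big(|c(\Lambda_{ij})|+\sqrt P\,r(\Lambda_{ij})\big)\Big)\le\epsilon .$$

**Remark 1** (Condition (1) is not sufficient). Take $s=1$, $P\ge2$, $\Theta=\mathbf 1\mathbf 1^T$ and $\Lambda_{ij}=0$. Then (1) holds with $\epsilon=P$. However, flipping one entry of the all-ones matrix changes $H$ by $P^2-(P-1)^2=2P-1>P$.

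The gap is unbounded. For eigenvalues $(1,0,\dots,0)$ and $s\le N$, condition (1) holds with $\epsilon=s$, while part (c) gives $W_s=s(1+\sqrt{4P-3})/2\ge s\sqrt P$. The extremal $\Theta$ from Appendix A has positive entries. By continuity, a gap arbitrarily close to this one persists among the positive definite, entrywise positive parameters considered in [12]. One faulty step in [12, Appendix A] bounds $\sum_p a_p^2$ by $(\sum_p a_p)^2$ for numbers that may have different signs.

**Remark 2** (Condition (1) can be very conservative). Algorithm 1 of [12] outputs $\Theta=\theta I$ and $\Lambda_{ij}=\lambda I$ with $\theta,\lambda>0$. The left side of (1) is then $s\sqrt P\,(\theta+N(N-1)\lambda/2)$, whereas $G_s=s(\theta+2(N-1)\lambda)$. For $N\ge4$ these particular parameters are therefore private. Theorem 1 improves their guarantee by a factor of at least $\sqrt P$, and the factor tends to $N\sqrt P/4$ as $\theta/\lambda\to0$.

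### 4.2 Utility Guarantee

Let $\mathrm{Err}(\Pi)=\mathbb E\|\mathcal B\|_F^2$ be the expected number of flipped entries. The objective in [12] is this quantity divided by $\|f(D)\|_F^2$. We minimize it under the exact constraint $L_s(\Pi)\le\epsilon$, allowing parameters of any sign.

**Theorem 2.** *Let $\epsilon>0$.*

*(a) If $e^{\epsilon/s}\le n/(50s)$, then every $\Pi$ with $L_s(\Pi)\le\epsilon$ satisfies*

$$\mathrm{Err}(\Pi)\ge\frac{n}{1+e^{\epsilon/s}}.$$

*Equality holds exactly for $\Theta=-(\epsilon/s)I$ and $\Lambda_{ij}=0$.*

*(b) If $s\ge2$ and $e^{\epsilon/s}>(2n-s-1)/(s-1)$, then some $\Pi$ with $L_s(\Pi)\le\epsilon$ has error strictly below $n/(1+e^{\epsilon/s})$. In particular, this holds if $s\ge2$ and $e^{\epsilon/s}>4n/s$.*

*(c) If $s<n$, then every $\Pi$ with $L_s(\Pi)\le\epsilon$ satisfies $\mathrm{Err}(\Pi)\ge n/(1+e^{\epsilon/(\rho s)})$, where $\rho=(n-s)/(n-1)$.*

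*Proof.* See Appendix B. Averaging (2) over random sets shows that interactions must be paid for by weakening the bias of individual bits. In the range of (a), this cost exceeds the gain. □

**Remark 3.** Part (a) covers every $\epsilon\le18$ at the matrix sizes and sensitivities of the four case-study datasets in [12]. The optimum lies outside the design space used there. Indeed, if $\Pi$ has nonnegative entries, then $H$ is increasing and each bit flips with probability at least $1/2$. Theorem 2 concerns matrix-valued Bernoulli noise calibrated to the sensitivity. Other noise families, or further knowledge of $\mathcal S_f$, may give lower error.

## 5 CERTIFICATION OF THE MATRIX-VALUED BERNOULLI NOISE

When the parameters are given in full, one can ask for their actual loss instead of the worst case over eigenvectors. For constant $s$, including edge privacy for graphs, (2) computes it in polynomial time. For large $s$, the answer depends on where the changed entries may lie.

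**Theorem 3.** *Let $\Pi$ have rational entries.*

*(a) Solving $2N$ semidefinite programs of order $n+P+1$ gives a number $\Gamma$ with*

$$L_P^{\rm row}(\Pi)\le\Gamma\le\sinh(\pi/2)\,L_P^{\rm row}(\Pi),\qquad \sinh(\pi/2)<2.31 .$$

*(b) When $s$ is part of the input, it is NP-hard to approximate $L_s(\Pi)$ within any constant factor. This holds even for $P=1$.*

*Proof.* Part (a) writes the loss of each row as the maximum of a quadratic form over sign vectors. Part (b) encodes a labeling as a set of flipped bits. Appendix C gives the details. □

**Remark 4.** For $P=1$ we have $W_s=L_s$. So, unless $\mathsf P=\mathsf{NP}$, no efficiently computable bound approximates $W_s$ within a constant for all parameters. Some restriction on the parameters is therefore needed for the second assertion of Theorem 1(b).

## 6 CONCLUSIONS

We have replaced the privacy condition of the XOR mechanism with an exact formula and a valid eigenvalue condition. When the spectral centers share a sign, the latter is best possible for single-row queries and within a factor of 4 in general. We have also found the optimal sensitivity-calibrated parameters for $e^{\epsilon/s}\le n/(50s)$. The best constant in Theorem 1(b), and the optimal parameters at larger budgets, remain open.

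## A PROOF OF THEOREM 1

We use a rank-two case of the classical trace inequality [16], together with a description of its maximizer. Norms in this appendix are Euclidean.

**Lemma 1.** *For a symmetric matrix $A$ and vectors $u,v$,*

$$u^TAv\le c(A)\,u^Tv+r(A)\|u\|\|v\|.$$

*For unit vectors $u,v$, the eigenvectors of $A$ can be chosen so that $A-c(A)I$ maps $u$ to $r(A)v$ and $v$ to $r(A)u$. Equality then holds.*

*Proof.* The inequality holds because $A-c(A)I$ has operator norm $r(A)$. If $P=1$, then $r(A)=0$ and we are done. Otherwise, $u+v$ and $u-v$ are orthogonal. Place them in the top and bottom eigenspaces, respectively. Adding and subtracting the two eigenvector equations gives the claim. □

*Proof of Theorem 1.* Write $g_i(k)=a(k)+\sum_{j\ne i}a_{ij}(k)$, where

$$a(k)=k|c(\Theta)|+\sqrt{k(4P-3k)}\,r(\Theta),\qquad a_{ij}(k)=2k|c(\Lambda_{ij})|+2\sqrt{kP}\,r(\Lambda_{ij}).$$

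**Part (a).** Suppose $b$ and $b'$ differ in $k$ entries, all in row $i$. With $\delta=b_i-b_i'$ and $w=b_i+b_i'$,

$$H(b)-H(b')=\delta^T\Theta w+2\sum_{j\ne i}\delta^T\Lambda_{ij}b_j .$$

The vector $w$ equals 1 on the support of $\delta$, and 0 or 2 elsewhere. Hence

$$\|\delta\|^2=k,\quad |\delta^Tw|\le k,\quad \|w\|^2\le4P-3k,\quad |\delta^Tb_j|\le k,\quad\|b_j\|^2\le P .$$

Lemma 1 gives $H(b)-H(b')\le g_i(k)$. For a general pair, change the rows one at a time and add these bounds. Proposition 1 now proves (a). Since $g_i$ depends only on eigenvalues, we also obtain $W_s\le G_s$ and $W_s^{\rm row}\le G_s^{\rm row}$.

**Part (b).** Negating $\Pi$ preserves the loss, so assume all centers are nonnegative. Let $\delta_k$ be the indicator of the first $k$ coordinates. Given an allocation $(k_1,\dots,k_N)$, set $b_i=\mathbf 1$ and $b_i'=\mathbf 1-\delta_{k_i}$. Then $H(b)-H(b')=\sum_iT_i+\sum_{i<j}T_{ij}$, where

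$$T_i=\delta_{k_i}^T\Theta(2\cdot\mathbf 1-\delta_{k_i}),\qquad T_{ij}=T_{ji}=2\delta_{k_i}^T\Lambda_{ij}\mathbf 1+2(\mathbf 1-\delta_{k_i})^T\Lambda_{ij}\delta_{k_j}.$$

Name each pair so that $k_i\ge k_j$. If $k_i=0$, then $T_{ij}=0$. Otherwise, choose the eigenvectors of $\Lambda_{ij}$ by Lemma 1 for the directions of $\delta_{k_i}$ and $\mathbf 1$. The first term of $T_{ij}$ then equals $a_{ij}(k_i)$. Since $(\mathbf 1-\delta_{k_i})^T\delta_{k_j}=0$, the second equals

$$2r(\Lambda_{ij})\,k_j\big(\sqrt{P/k_i}-\sqrt{k_i/P}\big)\ge0 .$$

As $a_{ij}$ is nondecreasing, we can thus arrange for all pairs at once that

$$T_{ij}\ge\max\{a_{ij}(k_i),a_{ij}(k_j)\}\ge0. \tag{3}$$

If all nonzero $k_i$ are equal, Lemma 1 also gives one choice of eigenvectors for $\Theta$ with $T_i=a(k_i)$ for every $i$. Taking a single nonzero $k_i$ proves $W_s^{\rm row}=G_s^{\rm row}$.

For general queries, $G_s\le G'+G''$. Here $G'$ and $G''$ are the maxima of $\sum_i a(k_i)$ and $\sum_i\sum_{j\ne i}a_{ij}(k_i)$ over allocations of total at most $s$.

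- Take an allocation attaining $G''$ and put $\mathbf 1$ in the top eigenspace of $\Theta$. Then $T_i=\mathbf 1^T\Theta\mathbf 1-b_i'^T\Theta b_i'\ge\lambda_{\max}(\Theta)k_i\ge0$. By (3), $W_s\ge G''/2$.
- By concavity of $a$, some allocation attaining $G'$ uses at most two values, $k$ and $k+1$. The rows with one of these values contribute at least $G'/2$. Set the other $k_i$ to zero. We can then arrange both $T_i=a(k_i)$ and (3), so $W_s\ge G'/2$.

Hence $G_s\le4W_s$.

**Part (c).** Concavity gives $G_s\le s\,a(1)$. The sign assumption of (b) holds automatically, and the construction above with $s$ rows having $k_i=1$ attains $s\,a(1)$. □

## B PROOF OF THEOREM 2

We begin with a fact about subset sums.

**Lemma 2.** *Let $w\in\mathbb R^q$ with $q\ge3s$. If every $s$ entries of $w$ have nonnegative sum, then $\|w\|_1\le2\sum_vw_v$.*

*Proof.* Let $w_+$ and $w_-$ be the total positive and negative mass. There are $z<s$ negative entries. Adding $s-z$ uniformly random other entries to them gives $w_-\le\frac{s-z}{q-z}w_+\le w_+/3$. Therefore $w_++w_-\le2(w_+-w_-)$. □

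*Proof of Theorem 2.* Put $\beta=\epsilon/(2s)$ and $\sigma=\mathbf 1-2\mathcal B\in\{\pm1\}^n$. Let $h=-\Pi\mathbf 1/2$, and let $J$ be $\Pi/2$ with its diagonal set to zero. The law of $\sigma$ is proportional to $\exp(h^T\sigma+\frac12\sigma^TJ\sigma)$. Write $m=\mathbb E\sigma$ and $\phi=h+J\sigma$. Conditioning on all coordinates except $v$ gives

$$m_v=\mathbb E\tanh\phi_v,\qquad \mathrm{Err}(\Pi)=\tfrac12\Big(n-\sum_vm_v\Big).$$

The choice $\Pi=-(\epsilon/s)I$ corresponds exactly to $h=\beta\mathbf 1$ and $J=0$. It has loss $\epsilon$ and error $n(1-\tanh\beta)/2=n/(1+e^{\epsilon/s})$.

From now on, $x$ and $y$ denote vectors in $[-1,1]^n$. By Proposition 1, the symmetry $x\mapsto-x$ and convexity, $L_s(\Pi)\le\epsilon$ is equivalent to

$$h^Tx+x^TJy\le s\beta\quad\text{whenever }|\operatorname{supp}x|\le s\text{ and }\operatorname{supp}x\cap\operatorname{supp}y=\emptyset. \tag{4}$$

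For arbitrary $x,y$, apply (4) to $(x_S,y_{S^c})$ and average over a uniformly random $s$-set $S$. Since $J$ has zero diagonal, we get $h^Tx+\rho\,x^TJy\le n\beta$. Thus

$$\|h+\rho Jy\|_1\le n\beta\quad\text{for all }y. \tag{5}$$

**Part (c).** We have

$$\phi=\frac{1+\rho}{2\rho}(h+\rho J\sigma)-\frac{1-\rho}{2\rho}(h-\rho J\sigma),$$

so $\|\phi\|_1\le n\beta/\rho$ by (5). Concavity of $\tanh$ on $[0,\infty)$ gives $\sum_vm_v\le n\tanh(\beta/\rho)$, which is (c).

**Part (a).** Set

$$\alpha=s/n,\qquad \xi=\beta\mathbf 1-h,\qquad \Delta=\sum_v\xi_v,\qquad d=J\mathbf 1 .$$

The hypothesis is $\alpha e^{2\beta}\le1/50$, so $1-\rho\le\alpha\le1/50$. Testing (5) against $\mathbf 1$, with $y=\operatorname{sign}d$, gives

$$0\le\rho\|d\|_1\le\Delta. \tag{6}$$

*Step 1: $\Delta$ controls all parameters.* We claim that

$$\|\xi\|_1\le2\Delta,\qquad\|Jy\|_1\le3\Delta\quad\text{for all }y. \tag{7}$$

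The first bound follows from Lemma 2 and (4) with $x=\mathbf 1_S$ and $y=0$.

For the second, let $T$ be a set of size $3s$. By (4), the restrictions of both $\xi+Jy_{T^c}$ and $\xi-Jy_{T^c}$ to $T$ satisfy the hypothesis of Lemma 2. The triangle inequality then gives $x_T^TJy_{T^c}\le2\sum_{v\in T}\xi_v$ for all $x$. Averaging over a uniformly random $T$ yields $\frac{n-3s}{n-1}\,x^TJy\le2\Delta$. This proves (7).

*Step 2: the interactions cannot concentrate on a few bits.* We claim that every set $Z$ satisfies

$$\sum_{v\in Z}|d_v|\le5\beta|Z|+10\alpha\Delta. \tag{8}$$

Let $X$ be a set of size $z\le s$, let $x$ be supported in $X$, and let $y$ vanish on $X$. Choose a uniformly random $(s-z)$-subset $S$ of $X^c$. Each element of $X^c$ is chosen with probability $p=(s-z)/(n-z)\le\alpha$.

Averaging (4) for the pairs $(\mathbf 1_S+x,\,y_{S^c})$ and $(\mathbf 1_S-x,\,-y_{S^c})$ gives $h^T\mathbf 1_S+x^TJy_{S^c}\le s\beta$. Taking expectations and using (7), we obtain

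$$(1-p)\,x^TJy\le z\beta+p\sum_{v\notin X}\xi_v\le z\beta+2\alpha\Delta .$$

Averaging (4) for $(x,y)$ and $(-x,-y)$ also gives $x^TJy\le s\beta$.

Now suppose $|Z|\le s$. We use a standard decoupling argument. Form $X$ by keeping each element of $Z$ independently with probability $1/2$. Let $x=(\operatorname{sign}d)_X$, and let $y$ equal 0 on $X$, 1 on $Z\setminus X$, and $1/2$ outside $Z$. Then $\mathbb E[x^TJy]=\frac14\sum_{v\in Z}|d_v|$. Since $4/(1-\alpha)\le5$, the two bounds above give

$$\sum_{v\in Z}|d_v|\le\min\{4s\beta,\ 5\beta|Z|+10\alpha\Delta\}.$$

A larger $Z$ splits into blocks of size $s$ and one remainder. Using the first bound on the full blocks and the second on the remainder proves (8).

*Step 3: bounding the total positive field.* Let $u_v=\mathbb E\max\{\phi_v,0\}$ and $\psi=h+\rho J\sigma$. By (5) and (7),

$$\sum_v\max\{\phi_v,0\}\le\frac{\|\psi\|_1+\mathbf 1^T\psi}{2}+(1-\rho)\|J\sigma\|_1\le\frac{n\beta+\mathbf 1^T\psi}{2}+3\alpha\Delta .$$

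Moreover, $\mathbb E[\mathbf 1^T\psi]=n\beta-\Delta+\rho\,d^Tm$. Take $Z=\{v:|m_v|>1-8\alpha\}$. By (6) and (8),

$$\rho\,d^Tm\le(1-8\alpha)\Delta+8\alpha\big(5\beta|Z|+10\alpha\Delta\big).$$

Combining these estimates gives

$$\sum_vu_v\le n\beta-(1-40\alpha)\alpha\Delta+20\alpha\beta|Z|\le n\beta-\frac{\alpha\Delta}{5}+\frac{|Z|}{10}. \tag{9}$$

The last step uses $20\alpha\beta\le10\alpha e^{2\beta}/e<1/10$.

*Step 4: from fields to errors.* Let $\tau(t)=\tanh\beta+(1-\tanh^2\beta)(t-\beta)$ be the tangent to $\tanh$ at $\beta$. By concavity on $[0,\infty)$, we have $m_v\le\tanh u_v\le\tau(u_v)$ for every $v$. For $v\in Z$, the stronger bound $m_v\le\tau(u_v-1/10)$ holds, for the following reasons.

- If $m_v<0$, then $m_v<-0.84$, while $\tau(u_v-1/10)\ge\tau(0)-1/10\ge-1/10$.
- If $m_v>0$, then $\tanh u_v>1-8\alpha$. Hence $u_v>\frac12\ln\frac{1-4\alpha}{4\alpha}\ge\beta+\frac12\ln11.5>\beta+1.1$. It follows that $\tau(u_v-1/10)\ge\tau(\beta+1)\ge1$.

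Summing over $v$ and applying (9), we conclude that

$$\sum_vm_v\le n\tanh\beta-(1-\tanh^2\beta)\,\alpha\Delta/5 .$$

This proves the error bound. Equality forces $\Delta=0$, and then (7) gives $h=\beta\mathbf 1$ and $J=0$.

**Part (b).** For $0\le t\le\beta/n$, take $\Pi_t=-2(\beta+ts)I+2t\,\mathbf 1\mathbf 1^T$, which has the required block form. Then $h=(\beta-(n-s)t)\mathbf 1\ge0$ and $J=t(\mathbf 1\mathbf 1^T-I)$. If $|\operatorname{supp}x|=k\le s$, the left side of (4) is at most $k\beta+tk(s-k)\le s\beta$. So $L_s(\Pi_t)\le\epsilon$.

If $K$ is the number of flipped bits, then $H=-2\beta K+2tK(K-s)$. At $t=0$, $K$ is binomial with parameters $n$ and $q=1/(1+e^{2\beta})$. Therefore

$$\frac{d}{dt}\mathrm{Err}(\Pi_t)\Big|_{t=0}=2\operatorname{Cov}\big(K,K(K-s)\big)=2nq(1-q)\big(2(n-1)q-(s-1)\big).$$

This is negative exactly when $e^{2\beta}>(2n-s-1)/(s-1)$. A small $t>0$ then lowers the error. □

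## C PROOF OF THEOREM 3

We first recall label cover. An instance consists of a biregular bipartite graph on $(V,U)$, alphabets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_e:\Sigma_V\to\Sigma_U$ for each edge. A labeling satisfies $e=(v,u)$ if $\pi_e$ sends the label of $v$ to the label of $u$.

**Lemma 3** ([1, 7, 18]). *For every $\eta>0$ there are constant-size alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction.*

Following Khot [15], for any fixed integer $T$ we may also assume *smoothness*: for each $v\in V$, two distinct labels have the same image under at most a $1/T$ fraction of the edges at $v$.

To see this, replace $V$ by $V^T$, with labels in $\Sigma_V^T$. For each position $t$ and edge $e=(v_t,u)$, join $(v_1,\dots,v_T)$ to the tuple in which $v_t$ is replaced by $u$. The new map applies $\pi_e$ in position $t$ and the identity elsewhere. Biregularity and full satisfiability are preserved. Fixing $t$ and the other $T-1$ vertices leaves a copy of the original graph, and reading position $t$ shows that the bound $\eta$ is preserved too. Labels that differ in position $t_0$ can collide only if $t=t_0$, which gives smoothness.

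*Proof of Theorem 3.* **Part (a).** Fix a row $i$. Write $b=(z_0\mathbf 1+z)/2$ and $b'=(z_0\mathbf 1+z')/2$, where $z'$ agrees with $z$ outside row $i$. Then $H(b)-H(b')$ is a quadratic form $\zeta^TQ_i\zeta$ in the $n+P+1$ signs consisting of $z_0$, $z$ and the $i$th row of $z'$. Negating $\zeta$ lets us assume $z_0=1$. By Proposition 1,

$$L_P^{\rm row}=\max_i\max_\zeta|\zeta^TQ_i\zeta| .$$

Let $\Gamma$ be the maximum of $|\operatorname{Tr}(Q_iX)|$ over $i$ and over positive semidefinite $X$ with unit diagonal. Clearly $\Gamma\ge L_P^{\rm row}$.

The reverse bound is the inequality of [8], and we include a short proof. By random hyperplane rounding, the matrix $Y=\frac2\pi\arcsin X$, taken entrywise, equals $\mathbb E[\zeta\zeta^T]$ for a random sign vector $\zeta$. Multiplying independent copies coordinatewise shows that each entrywise power $Y^{\circ k}$ has the same form. Hence $|\operatorname{Tr}(Q_iY^{\circ k})|\le L_P^{\rm row}$. Expanding $X=\sin(\pi Y/2)$ entrywise as a power series gives $\Gamma\le\sinh(\pi/2)L_P^{\rm row}$.

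**Part (b).** Take a smooth instance with $\eta=T^{-2}$, and set $s=|V|$. For $x\in\mathbb R^{V\times\Sigma_V}$, let $x_v$ be its block at $v$. Extend each $\pi_e$ to a linear map $\mathbb R^{\Sigma_V}\to\mathbb R^{\Sigma_U}$, and define

$$z_u(x)=\mathbb E_{e=(v,u)}\,\pi_e(x_v),\qquad F(x)=\mathbb E_u\,\mathbb E_\gamma\,|\gamma^Tz_u(x)| .$$

Here $e$ is a uniform edge at $u$, and $\gamma$ is uniform in $\{\pm1\}^{\Sigma_U}$.

We have $F(x)=\|Ax\|_1$ for a matrix $A$ of polynomial size with rows indexed by $(u,\gamma)$. The rows for $\gamma$ and $-\gamma$ cancel, so $\mathbf 1^TA=0$. Replace each row by $R=sT|V||\Sigma_V|$ copies divided by $R$. This preserves both properties and makes the $\ell_1$ norm of every row at most $1/(sT)$. Now put

$$\Pi=\begin{pmatrix}0&A^T\\A&0\end{pmatrix},$$

which is a valid parameter matrix with $P=1$ and $\Theta=0$.

Let $F^*$ be the maximum of $F$ over vectors with entries in $\{0,\pm1\}$ and at most $s$ nonzeros. By (2), the largest loss over sets of size at most $s$ in the first block is $F^*$. Flipping a bit of the second block changes $H$ by at most $2/(sT)$. Thus

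$$F^*\le L_s(\Pi)\le F^*+2/T .$$

*Completeness.* If a labeling satisfies all edges, let $x$ indicate its labels on $V$. Each $z_u(x)$ is a standard basis vector, so $L_s(\Pi)\ge F(x)=1$.

*Soundness.* Suppose no labeling satisfies more than an $\eta$ fraction of the edges. Let $x$ attain $F^*$ and put $k_v=|\operatorname{supp}x_v|$, so that $\mathbb E_vk_v\le1$. Write $x=x'+x''$, where $x'$ consists of the blocks with $k_v>T$. We bound the two parts using $F(\cdot)\le\mathbb E_u\|z_u(\cdot)\|_2$.

If $k_v>T$, smoothness gives

$$\mathbb E_{e\ni v}\|\pi_e(x_v)\|_2^2\le k_v+k_v^2/T\le2k_v^2/T .$$

By biregularity and the triangle inequality, $F(x')\le\sqrt{2/T}$.

For $x''$, label each $u$ by a coordinate where $z_u(x'')$ is largest in absolute value. Label each $v$ by a uniformly random element of $\operatorname{supp}x_v''$, or arbitrarily if that set is empty. These supports have size at most $T$, so the expected fraction of satisfied edges is at least $\mathbb E_u\|z_u(x'')\|_\infty/T$. Hence $\mathbb E_u\|z_u(x'')\|_\infty\le T\eta=1/T$. Also, $\mathbb E_u\|z_u(x'')\|_1\le1$. The inequality $\|z\|_2^2\le\|z\|_1\|z\|_\infty$ and Cauchy–Schwarz give $F(x'')\le1/\sqrt T$.

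Altogether, $L_s(\Pi)\le(\sqrt2+1)/\sqrt T+2/T\le5/\sqrt T$. Since $T$ is an arbitrary constant, the proof is complete. □

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45, 3.

[2] J. Briët, O. Regev, and R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13, 15.

[3] M. Bun, J. Nelson, and U. Stemmer. 2018. Heavy hitters and the structure of local privacy. In *PODS*.

[4] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu. 2022. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402.

[5] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. 2016. On the approximability of sparse PCA. In *COLT*.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

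[7] U. Feige. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45, 4.

[8] S. Friedland and L.-H. Lim. 2020. Symmetric Grothendieck inequality. arXiv:2003.07345.

[9] M. Gaboardi, K. Nissim, and D. Purser. 2020. The complexity of verifying loop-free programs as differentially private. In *ICALP*.

[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. 2012. Bypassing UGC from some optimal geometric inapproximability results. In *SODA*.

[11] N. Holohan, D. J. Leith, and O. Mason. 2016. Differentially private response mechanisms on categorical data. *Discrete Applied Mathematics* 211, 86–98.

[12] T. Ji, P. Li, E. Yilmaz, E. Ayday, Y. Ye, and J. Sun. 2021. Differentially private binary- and matrix-valued data query: An XOR mechanism. *PVLDB* 14, 5, 849–862.

[13] Y. Jiang, T. Ji, P. Li, and E. Ayday. 2022. Privacy-preserving sharing of genomic datasets for research outcome validation. arXiv:2209.06327.

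[14] P. Kairouz, S. Oh, and P. Viswanath. 2014. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546.

[15] S. Khot. 2002. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*.

[16] J. B. Lasserre. 1995. A trace inequality for matrix product. *IEEE Trans. Automat. Control* 40, 8, 1500–1501.

[17] G. Lovison. 2006. A matrix-valued Bernoulli distribution. *Journal of Multivariate Analysis* 97, 7, 1573–1585.

[18] R. Raz. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27, 3.

[19] S. L. Warner. 1965. Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60, 309.
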